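\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cr}{\mathcal{C}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Dual potentials at rational and irrational capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a probability density $f$ is to be transported optimally to another one $g$ by a plan which nowhere exceeds $kf(x)g(y)$, where $k>1$. Korman, McCann and Seis proved that the dual problem has a solution. We ask for which capacities $k$ it can have more than one.

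The answer is arithmetic. On connected domains of any dimensions, and for every cost which is H\"older continuous with exponent $\alpha>1/2$, the dual potentials are unique whenever $k$ is irrational. No twist or non-degeneracy of the cost is needed. In particular the optimal value, as a function of $k$, can have corners only at rational numbers. At $k=q/p$, the set of potentials and the corner both have size at most of order $(\log\log q/\log q)^{\alpha/d}$, where $d$ is the smaller of the two dimensions, and this order is attained. The exponent $1/2$ cannot be lowered: for each $\alpha<1/2$, uniqueness can fail at any prescribed capacity.
\end{abstract}

\section{Introduction}

In capacity constrained optimal transport, the plan $h(x,y)$ which couples two densities $f$ and $g$ must stay below a given bound $\bar h(x,y)$. Korman and McCann \cite{KM} showed that for non-degenerate costs the optimal plan is unique. Korman, McCann and Seis \cite{KMS} then constructed Lagrange multipliers $u(x)$ and $v(y)$ for the marginal constraints, called \emph{dual potentials}, and recovered Kantorovich's duality by letting the capacity increase to infinity.

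The potentials are the shadow prices of supply and demand, and they also determine the value of additional capacity. It is therefore natural to ask: \emph{as the capacity increases, at which of its values can these prices be ambiguous?} We study this question for the bounds $\bar h=kf(x)g(y)$, which include the constant bounds with uniform marginals in the examples of \cite{KM}. One might expect the exceptional values of $k$ to move when the cost and the marginals are perturbed. We shall see that they are confined to one fixed countable set.

Throughout, $X\subset\R^m$ and $Y\subset\R^n$ are closures of bounded connected open sets, and $d=\min\{m,n\}$. The probability measures $\mu=f\,dx$ on $X$ and $\nu=g\,dy$ on $Y$ have continuous, strictly positive densities. The surplus $s$, which is minus the cost, is continuous on $X\times Y$. For $0<\alpha\le1$ we write $[s]_\alpha$ for its H\"older seminorm, and $s\in C^{0,\alpha}$ if this is finite. Given $k>1$, put $\theta=1/k$ and write plans as $h=kfg\chi$. Thus $\chi:X\times Y\to[0,1]$ is \emph{admissible} if $\int\chi\,d\nu=\theta$ and $\int\chi\,d\mu=\theta$ almost everywhere. Set
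\[
I^*(k)=\max_{\chi\text{ admissible}}k\iint s\chi\,d\mu\,d\nu
\]
and
\[
I_k(u,v)=k\iint[s(x,y)+u(x)+v(y)]_+\,d\mu\,d\nu-\int u\,d\mu-\int v\,d\nu .
\]
The plan $fg$ lies below $\bar h/k$, so the results of \cite{KMS} apply, after a dilation which normalizes the volumes of $X$ and $Y$. Levin's duality and \cite[Theorem 4.2]{KMS} state that $I_k$ attains its minimum over $L^1(X)\oplus L^1(Y)$ and that this minimum is $I^*(k)$. The minimizers are the potentials. By \cite[Proposition 2.1]{KMS}, $(u,v)$ is a pair of potentials if and only if $w=s+u+v$ satisfies
\begin{equation}\label{slack}
1_{\{w>0\}}\le\chi\le1_{\{w\ge0\}}\quad\text{a.e., for some admissible }\chi .
\end{equation}

Potentials will be seen to be continuous. We measure their ambiguity by
\[
\Delta(k)=\sup\big\{\osc(u_1-u_0):\ (u_0,v_0)\text{ and }(u_1,v_1)\text{ minimize }I_k\big\}.
\]
This vanishes precisely when they are unique up to the shift $(u+c,v-c)$, in which case we simply call them \emph{unique}. Finally, let $\Lambda(q)$ be the least positive integer $r$ with $r^r>q$, so that $\Lambda(q)\sim\log q/\log\log q$.

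\begin{main}[Theorem \ref{T:main}]
Let $s\in C^{0,\alpha}(X\times Y)$ with $\alpha>1/2$. If $k$ is irrational, the potentials are unique. If $k=q/p$ in lowest terms, then
\[
\Delta(k)\le C\,[s]_\alpha\,\max\{k,\Lambda(q)\}^{-\alpha/d},
\]
where $C$ depends only on $X$ and $Y$.
\end{main}

The function $I^*$ is concave. Let $J(k)\ge0$ be its left derivative minus its right derivative at $k$. This is the gap between the prices at which one would sell and buy a marginal unit of capacity. Lemma \ref{L:price} shows that $kJ(k)\le\Delta(k)$, which gives the following.

\begin{corollary}[Corners are rational]
If $s\in C^{0,\alpha}(X\times Y)$ with $\alpha>1/2$, then $I^*$ is differentiable at every irrational $k>1$.
\end{corollary}

These results are sharp in three respects.
\begin{itemize}
\item For the periodic quadratic cost with uniform marginals, the potentials fail to be unique at every rational $k$ (Example \ref{E:strip}).
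\item At every rational $k=q/p$ and in all dimensions, some surplus makes both $\Delta(k)$ and $J(k)$ comparable to $[s]_\alpha\Lambda(q)^{-\alpha/d}$, with constants locally uniform in $k$ (Theorem \ref{T:sharp}).
\item For every $\alpha<1/2$ and every real $k>1$, some surplus in $C^{0,\alpha}$ has non-unique potentials (Theorem \ref{T:rough}).
\end{itemize}
We do not settle the borderline case $\alpha=1/2$.

The closest results we know concern other transport problems. Kantorovich potentials are unique for $C^1$ costs under connectedness assumptions; see Staudt, Hundrieser and Munk \cite{SHM}, and Ford \cite{Ford}, who also bounds the diameter of the set of potentials. Those arguments differentiate the cost, and their conclusion fails for Lipschitz costs: if $f=g$ and the cost is $|x-y|$, every $1$-Lipschitz function is a potential. For quadratically regularized transport, Nutz \cite{Nutz} proves uniqueness from the fact that the optimal plan determines $u+v$ on its support. In our problem the plan typically determines $u+v$ only on a free boundary of measure zero.

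For $k=2$, minimizing $I_k$ means finding a best $L^1$ approximation of $s$ by a sum of functions of one variable. That problem was studied by Light, McCabe, Phillips and Cheney \cite{LMPC}, and Lemma \ref{L:quantile} adapts their use of medians. Rationality conditions are familiar from the Dirichlet problem for the vibrating string \cite{BD,John}, whose null solutions reappear in Example \ref{E:strip}. They also occur in Mather's theorem that the minimal average action of a twist map is differentiable at irrational rotation numbers \cite{Mather}. Both of these rest on one-dimensional dynamics, which is not available for a general cost.

Here is the idea of the proof. Two pairs of potentials differ by functions $\phi(x)$ and $\psi(y)$ which agree wherever $w$ vanishes. We show that this forces every slice of $\{w>0\}$ to be stochastically independent of $\phi$ or of $\psi$. This step needs $\phi$ and $\psi$ to have vanishing quadratic variation along segments, which explains the exponent $1/2$. Where $\phi$ is large and $\psi$ is small, the sign of $w$ is described by a finite matrix of zeros and ones. Independence then says that $1/k$ is the value of the zero-sum game with this payoff matrix, and such a value is rational.

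Section \ref{S2} collects elementary properties of the potentials. Section \ref{S3} proves the main theorem, and shows that supermodular surpluses on intervals have no exceptional capacities at all. Section \ref{S4} constructs the extremal examples at rational capacities, and Section \ref{S5} the counterexamples below the exponent $1/2$. Section \ref{S6} lists some open questions.

\section{Potentials as quantiles}\label{S2}

Call $t$ a \emph{quantile} of an integrable function $F$ on $(Y,\nu)$ if
\[
\nu\{F>t\}\le\theta\le\nu\{F\ge t\},
\]
and similarly on $(X,\mu)$. The quantiles are the minimizers of $t+k\int[F-t]_+\,d\nu$. They form a compact interval whose endpoints are monotone in $F$ and $1$-Lipschitz with respect to $\|F\|_\infty$. If $F$ is continuous there is only one quantile, and it is a value of $F$, because $Y$ is connected and $\nu$ has full support.

\begin{lemma}[Continuity]\label{L:quantile}
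Every pair of potentials has a continuous representative, for which $0$ is the quantile of $w(x,\cdot)$ and of $w(\cdot,y)$ for all $x$ and $y$. Moreover $|u(x)-u(x')|\le\max_y|s(x,y)-s(x',y)|$, and similarly for $v$.
\end{lemma}

\begin{proof}
By \eqref{slack}, $-u(x)$ is a quantile of $s(x,\cdot)+v$ for a.e.\ $x$. Let $-\tilde u(x)$ be the largest such quantile. Then $\tilde u$ obeys the stated bound, and $I_k(\tilde u,v)=I_k(u,v)$. Hence for a.e.\ $y$, the number $-v(y)$ is the unique quantile of the continuous function $s(\cdot,y)+\tilde u$. This defines a representative of $v$ with the required continuity. The quantile of $s(x,\cdot)+v$ is then unique as well, so $u=\tilde u$ a.e.
\end{proof}

From now on we use these representatives. Given two pairs of potentials $(u_0,v_0)$ and $(u_1,v_1)$, set
\begin{equation}\label{phipsi}
\phi=\frac{u_1-u_0}2,\qquad \psi=\frac{v_0-v_1}2,\qquad w=s+\frac{u_0+u_1}2+\frac{v_0+v_1}2 .
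\end{equation}
The average of the two pairs also minimizes $I_k$, so Lemma \ref{L:quantile} applies to this $w$.

\begin{lemma}[Differences of potentials]\label{L:difference}
We have $|\phi(x)-\psi(y)|\le|w(x,y)|$ on $X\times Y$. Furthermore, $\phi(X)=\psi(Y)$.
\end{lemma}

\begin{proof}
Let $\Phi=\phi(x)-\psi(y)$. The continuous function $[w+\Phi]_++[w-\Phi]_+-2[w]_+$ is non-negative, and its integral is zero since all three pairs are minimizers. It therefore vanishes, which means $|\Phi|\le|w|$. The ranges agree because each $w(x,\cdot)$ and each $w(\cdot,y)$ has a zero.
\end{proof}

\begin{lemma}[The price of capacity]\label{L:price}
The function $I^*$ is concave on $(1,\infty)$, and
\[
kJ(k)=2\max\Big(\int\phi\,d\mu-\int\psi\,d\nu\Big)\le\Delta(k),
\]
the maximum being over all choices of the two pairs in \eqref{phipsi}.
\end{lemma}

\begin{proof}
Since $I_k(u,v)$ is affine in $k$, the function $I^*$ is concave, and each pair of potentials at $k$ provides the supergradient
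\[
\iint[s+u+v]_+\,d\mu\,d\nu=\frac1k\Big(I^*(k)+\int u\,d\mu+\int v\,d\nu\Big).
\]
Let $k_j$ tend to $k$ strictly from one side, and take potentials $(u_j,v_j)$ at $k_j$ with $u_j$ vanishing at a fixed point. By Lemma \ref{L:quantile} they are equicontinuous and bounded, so a subsequence converges uniformly to potentials at $k$. The supergradient provided by the limit is the corresponding one-sided derivative. This proves the equality. The inequality follows from $\phi(X)=\psi(Y)$.
\end{proof}

\section{Uniqueness at irrational capacities}\label{S3}

We keep the notation \eqref{phipsi}, and denote the common range of $\phi$ and $\psi$ by $[t_0,t_1]$. Let $W=\{w>0\}$, with slices $W_x\subset Y$ and $W^y\subset X$. The following lemma is the key step.

\begin{lemma}[Independence]\label{L:independence}
Let $s\in C^{0,\alpha}$ with $\alpha>1/2$, and suppose $t_0<t_1$. Then for all $x\in X$, $y\in Y$ and Borel sets $T\subset\R$,
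\begin{align*}
\nu(W_x\cap\psi^{-1}T)&=\theta\,\nu(\psi^{-1}T)\quad\text{if }\phi(x)\notin T,\\
\mu(W^y\cap\phi^{-1}T)&=\theta\,\mu(\phi^{-1}T)\quad\text{if }\psi(y)\notin T .
\end{align*}
\end{lemma}

\begin{proof}
Let $\mu_0=\phi_\#\mu$ and $\nu_0=\psi_\#\nu$. For each $x$, Lemma \ref{L:quantile} allows us to choose a function $\chi_x$ on $Y$ with $1_{\{w(x,\cdot)>0\}}\le\chi_x\le1_{\{w(x,\cdot)\ge0\}}$ and $\int\chi_x\,d\nu=\theta$. Define
\[
F(x,t)=\int_{\{\psi\le t\}}\chi_x\,d\nu .
\]
This is right continuous in $t$, and
\begin{equation}\label{increment}
0\le F(x,t)-F(x,t')\le\nu_0((t',t])\qquad\text{for }t'<t.
\end{equation}

\emph{Step 1: $F(\cdot,t)$ is locally constant on $\{\phi\ne t\}$.}
If $\phi(x)>t$, then by Lemma \ref{L:difference} the function $w(x,\cdot)$ has no zero in the compact set $\{\psi\le t\}$. Its sign on that set is therefore unchanged when $x$ moves slightly. If $\phi(x)<t$, argue in the same way on $\{\psi\ge t\}$ and use $\int\chi_x\,d\nu=\theta$.

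\emph{Step 2: $F$ does not depend on $x$.}
Let the segment $[x,x']$ lie in $X$, and cut it into $N$ equal pieces $[x_{i-1},x_i]$. The image of the $i$-th piece under $\phi$ is an interval $S_i$ of length at most $\rho=CN^{-\alpha}$, where $C>0$ is independent of $N$. If $t\notin S_i$, then $F(x_i,t)=F(x_{i-1},t)$ by Step 1. If $t\in S_i$, then $t-2\rho\notin S_i$, so \eqref{increment} gives
\[
|F(x_i,t)-F(x_{i-1},t)|\le\nu_0((t-2\rho,t]).
\]
Summing over $i$, we obtain
\[
|F(x,t)-F(x',t)|\le\frac{\nu_0((t-2\rho,t])}{\rho}\cdot\rho\,\#\{i:t\in S_i\}.
\]
For Lebesgue a.e.\ $t$ the first factor stays bounded as $N\to\infty$, since monotone functions are differentiable a.e. The second factor has integral at most $N\rho^2=C^2N^{1-2\alpha}\to0$, so it tends to zero a.e.\ along a subsequence. Thus $F(x,t)=F(x',t)$ for a.e.\ $t$, and for all $t$ by right continuity.

Consequently $F(x,\cdot)$ is the same for all $x$ in the connected open set whose closure is $X$. Step 1 extends this to every $x\in X$ for $t\ne\phi(x)$, and right continuity covers the remaining value of $t$.

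\emph{Step 3: identification.}
We have found a measure $\nu_1$ on $[t_0,t_1]$, of mass $\theta$, such that $\nu(W_x\cap\psi^{-1}T)=\nu_1(T)$ whenever $\phi(x)\notin T$. Exchanging the roles of $X$ and $Y$ gives a measure $\mu_1$ with the analogous property. For disjoint Borel sets $T$ and $T'$, compute the measure of $W\cap(\phi^{-1}T\times\psi^{-1}T')$ in both orders:
\[
\mu_0(T)\,\nu_1(T')=\mu_1(T)\,\nu_0(T').
\]
Partition $[t_0,t_1]$ into three non-degenerate intervals $T_1=[t_0,t]$, $T_2$ and $T_3$. Each has positive measure for $\mu_0$ and $\nu_0$, and
\[
\frac{\nu_1(T_i)}{\nu_0(T_i)}=\frac{\mu_1(T_j)}{\mu_0(T_j)}\qquad\text{for }i\ne j.
\]
Hence all six ratios coincide. Comparing total masses shows that they equal $\theta$. Since $t\in(t_0,t_1)$ was arbitrary, $\nu_1=\theta\nu_0$ and $\mu_1=\theta\mu_0$.
\end{proof}

Below, $\one$ denotes a vector all of whose entries are $1$.

\begin{theorem}[Uniqueness of potentials]\label{T:main}
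Let $s\in C^{0,\alpha}(X\times Y)$ with $\alpha>1/2$. If $k$ is irrational, then $\Delta(k)=0$. If $k=q/p$ in lowest terms, then $\Delta(k)\le C[s]_\alpha\max\{k,\Lambda(q)\}^{-\alpha/d}$, where $C$ depends only on $X$ and $Y$.
\end{theorem}

\begin{proof}
Take two pairs of potentials for which $\omega=t_1-t_0=\frac12\osc(u_1-u_0)$ is positive. The sets
\[
A=\{\phi\ge t_1-\omega/4\},\qquad B=\{\psi\le t_0+\omega/4\}
\]
have positive measure, and $|w|\ge\omega/2$ on $A\times B$. Call $x,x'\in A$ equivalent if $W_x\cap B=W_{x'}\cap B$. If they are not equivalent, then for some $y\in B$,
\begin{equation}\label{separation}
\omega\le|w(x,y)-w(x',y)|\le2[s]_\alpha|x-x'|^\alpha .
\end{equation}
So there are finitely many classes $A_1,\dots,A_r$, each relatively open in $A$. In the same way $B$ splits into classes $B_1,\dots,B_{r'}$ according to $W^y\cap A$.

On $A_i\times B_j$ the function $1_W$ has a constant value $P_{ij}\in\{0,1\}$. For the probability vectors $a_i=\mu(A_i)/\mu(A)$ and $b_j=\nu(B_j)/\nu(B)$, Lemma \ref{L:independence} reads
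\begin{equation}\label{game}
Pb=\theta\one,\qquad P^Ta=\theta\one .
\end{equation}
Consider the linear system $Pb'=\theta'\one$, $\one\cdot b'=1$ in the real unknowns $(b',\theta')$. By \eqref{game} it is consistent, and every solution has $\theta'=a\cdot Pb'=\theta$. It consists of $r+1$ equations with coefficients in $\{0,\pm1\}$. Cramer's rule, applied to a maximal non-singular submatrix, yields a rational solution with common denominator at most $(r+1)!$. Hence $\theta=p/q$ is rational, and $q\le(r+1)!$.

It follows that $r+1\ge\Lambda(q)$. Also, every column of $P$ contains a $1$, so $r\theta=\one\cdot Pb\ge1$, that is, $r\ge k>1$. Among any $r\ge2$ points of $X$ there are two within distance $Cr^{-1/m}$ of each other. Therefore \eqref{separation} gives
\[
\omega\le C[s]_\alpha r^{-\alpha/m}\le C'[s]_\alpha\max\{k,\Lambda(q)\}^{-\alpha/m}.
\]
The same argument applied to $P^T$ gives this bound with $n$ in place of $m$.
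\end{proof}

\begin{example}[The periodic strip]\label{E:strip}
Let $X=Y=[0,1]$ and $s=-\dist(x-y,\Z)^2$, as in \cite[Example 1.3]{KM}. Let $\theta=p/q$, $g=1$ and $f=1+\beta\cos2\pi qx$ with $0\le\beta<1$. Every arc of length $\theta$ in $\R/\Z$ has mass $\theta$ for both marginals, so $w=s+\theta^2/4$ satisfies \eqref{slack}. The function
\[
\Phi(x,y)=\cos2\pi qx-(-1)^p\cos2\pi qy
\]
vanishes on the lines $y-x\in\Z\pm\theta/2$, across which $w$ vanishes to first order. Thus $|\epsilon\Phi|\le|w|$ for small $\epsilon>0$, and $w\pm\epsilon\Phi$ also satisfy \eqref{slack}. For $\beta=0$ we obtain one problem whose potentials are unique if and only if $k$ is irrational. For $\beta>0$, Lemma \ref{L:price} shows that $I^*$ has a corner at $k=q/p$.
\end{example}

Periodicity matters in this example. The next result applies to all the costs $|x-y|^\gamma$ with $\gamma\ge1$.

\begin{proposition}[Supermodular surpluses]
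Let $X=Y=[0,1]$ and $s\in C^{0,\alpha}$ with $\alpha>1/2$. If $s(x,y')-s(x,y)$ is non-decreasing in $x$ whenever $y<y'$, then the potentials are unique for every $k>1$.
\end{proposition}

\begin{proof}
Suppose $t_0<t_1$. Exchanging the two pairs if necessary, we may assume $\phi(0)>t_0$. Fix $t\in(t_0,\phi(0))$ and let $B=\{\psi>t\}$. Define $y_*$ by $\nu([0,y_*])=\theta$.

The function $w(0,\cdot)$ is non-increasing. Otherwise we would have $w(\cdot,y')\ge w(\cdot,y)+c$ for some $y<y'$ and $c>0$, although both functions have quantile $0$. Since $w(0,\cdot)$ also has quantile $0$, it vanishes at $y_*$. Thus $\psi(y_*)=\phi(0)$ and $y_*\in B$. Outside $B$ the function $w(0,\cdot)$ has no zero, so $W_0\setminus B=[0,y_*]\setminus B$. By Lemma \ref{L:independence} this set has measure $\theta\nu(Y\setminus B)$, whence
\begin{equation}\label{initial}
\nu([0,y_*]\cap B)=\theta\nu(B).
\end{equation}

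Let $x_1=\inf\{x:\phi(x)<t\}$. Then $\phi(x_1)=t$, so $w(x_1,\cdot)$ has no zero in $B$. Suppose $w(x_1,y)<0<w(x_1,y')$ for some $y<y'$ in $B$. Then $w(\cdot,y)<w(\cdot,y')$ on $\{\phi<t\}$, and these two functions have opposite signs on a non-empty open subset of $\{\phi<t\}$. This contradicts Lemma \ref{L:independence}, by which $W^y$ and $W^{y'}$ meet $\{\phi<t\}$ in sets of equal measure.

Hence $W_{x_1}\cap B$ is an initial segment of $B$, and it has measure $\theta\nu(B)$. By \eqref{initial}, $w(x_1,\cdot)$ changes sign at $y_*\in B$, a contradiction.
\end{proof}

\section{Ambiguity at rational capacities}\label{S4}

We first describe a way of producing surpluses with several potentials, which will also serve in Section \ref{S5}. Let $\T=\R/\Z$. Given continuous functions $\phi$ and $\psi$, a \emph{pattern} for $(\phi,\psi)$ is a locally constant, integer-valued function on $\{(x,y):\phi(x)\ne\psi(y)\}$.

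\begin{lemma}[From patterns to surpluses]\label{L:pattern}
Let $\phi:\T\times[0,1]^{m-1}\to[0,1]$ and $\psi:\T\times[0,1]^{n-1}\to[0,1]$ be continuous, with level sets of measure zero. Assume each is identically $0$ for one value of its first variable and identically $1$ for another. Suppose that, for some integer $N$, there is a pattern $0\le\Xi\le N$ with
\[
\int\Xi\,dy=N\theta\quad\text{and}\quad\int\Xi\,dx=N\theta\qquad\text{a.e.}
\]
Then for $f=g=1$ on the unit cubes there is a surplus $s$ with $[s]_\alpha\le2N([\phi]_\alpha+[\psi]_\alpha)$ for all $\alpha\in(0,1]$, and with
\[
\Delta(k)\ge2,\qquad kJ(k)\ge2\Big|\int\phi\,dx-\int\psi\,dy\Big| .
\]
\end{lemma}

\begin{proof}
Say $\phi=i$ on $\{x_1=a_i\}$ and $\psi=i$ on $\{y_1=b_i\}$, for $i=0,1$. Define $\tilde\phi$, $\tilde\psi$ and $\tilde\Xi$ on the unit cubes by substituting $Nx_1$ for $x_1$ and $Ny_1$ for $y_1$. Put $\Phi=\tilde\phi(x)-\tilde\psi(y)$, and let $\iota(x,y)\in\{0,\dots,N-1\}$ be the residue modulo $N$ of
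\[
\begin{cases}
\lfloor Nx_1-a_0\rfloor+\lfloor Ny_1-b_1\rfloor&\text{where }\Phi>0,\\
\lfloor Nx_1-a_1\rfloor+\lfloor Ny_1-b_0\rfloor&\text{where }\Phi<0.
\end{cases}
\]
Where $\Phi>0$ we have $\tilde\phi\ne0$ and $\tilde\psi\ne1$, so $\iota$ is locally constant there. The same holds where $\Phi<0$. Translating $x_1$ or $y_1$ by $1/N$ modulo $1$ leaves $\tilde\Xi$ unchanged and increases $\iota$ by one modulo $N$. Hence $\chi=1_{\{\iota<\tilde\Xi\}}$ is admissible.

Set $s=(2\chi-1)|\Phi|$, with $s=0$ where $\Phi=0$. If $s$ has opposite signs at two points, then $\Phi$ vanishes somewhere on the segment joining them. This gives $[s]_\alpha\le2[\Phi]_\alpha$. Both $s+\Phi$ and $s-\Phi$ satisfy \eqref{slack}, so $\pm(\tilde\phi,-\tilde\psi)$ are potentials. Now apply Lemma \ref{L:price}.
\end{proof}

To reverse the proof of Theorem \ref{T:main}, we need a small game with a prescribed value. Games of size $r$ whose solutions involve numbers as large as $r^{cr}$ are known; see \cite{HIPT} and the ill-conditioned matrices of Alon and V\~u \cite{AV}. However, the games of \cite{HIPT} are designed to have extremely small probabilities. Our probabilities will become volumes, so they must all be comparable. We must also reach every value, not just some value with a large denominator.

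\begin{lemma}[Small games with prescribed value]\label{L:game}
There is an absolute constant $C$ with the following property. For each rational $\upsilon\in[0,1)$ with denominator at most $q$, there are a power of two $r\le C\Lambda(q)$, an $r\times r$ integer matrix $P$ with entries in $[-C,C]$, and probability vectors $a,b$ with entries in $[1/(Cr),C/r]$, such that $Pb=P^Ta=\upsilon\one$.
\end{lemma}

\begin{proof}
Let $N$ be the power of two with $\Lambda(q)\le N<2\Lambda(q)$, and let $H$ be Sylvester's $N\times N$ Hadamard matrix. It is symmetric with entries $\pm1$, and satisfies $H^2=N\,\mathrm{Id}$ and $He_1=\one$. Write $N^2\upsilon=j+\gamma$ with $j\in\Z$ and $\gamma\in[0,1)$. Since $q<N^N$, we can write $\gamma=p'/q'$ with integers $p'$ and $q'$ such that $N^N/2\le q'<N^N$. Let
\[
p'=\sum_{i=1}^Np_iN^{i-1},\qquad q'=\sum_{i=1}^Nq_iN^{i-1}
\]
be their expansions in base $N$.

\emph{Step 1: a linear system which computes $\gamma$.}
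Let $U$ and $V$ be $N\times N$ matrices of zeros and ones with row sums $p_i$ and $q_i$ respectively. Let $S$ be the shift $S(y_1,\dots,y_N)=(0,y_1,\dots,y_{N-1})$, and let $H'$ be $H$ with its last row replaced by zeros. For $z=(\tau,z_1,\dots,z_4)\in\R\times(\R^N)^4$ define $Gz=(E_1,\dots,E_4)$ by
\begin{align*}
E_1&=Hz_1,& E_2&=Hz_2-\tau e_1,\\
E_3&=z_4-Hz_3,& E_4&=H'z_4-Sz_3-Vz_2+Uz_1 .
\end{align*}
The matrix $G$ has entries in $\{0,\pm1\}$.

Set $y_0=0$ and $Ny_i=y_{i-1}+(q_i\gamma-p_i)/N$ for $1\le i\le N$. Then $|y_i|\le1/N$ by induction, and $y_N=N^{-N-1}(q'\gamma-p')=0$. Consequently $\bar z=(\gamma,\one/N,\gamma\one/N,y,Hy)$ satisfies
\[
G\bar z=c:=(e_1,0,0,0),\qquad \|\bar z\|_\infty\le1 .
\]
Next let $\ell_i=N^i/q'$. Then $\|\ell\|_1\le4$ and $\ell\cdot V\one=N$, while $\ell\cdot(H'H-S)z_3=0$ for all $z_3$. These facts give the identity
\[
\tau=\tfrac1N(HU^T\ell)\cdot E_1-\tfrac1N(HV^T\ell)\cdot E_2+(H'^T\ell)\cdot E_3-\ell\cdot E_4 .
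\]
In other words, there is $\bar\lambda\in\R^{4N}$ with $\|\bar\lambda\|_\infty\le4$ and $\bar\lambda\cdot Gz=\tau$ for all $z$. In particular $\bar\lambda\cdot c=\gamma$.

\emph{Step 2: a bilinear form.}
Let $Q$ be an $N\times N$ matrix of zeros and ones with exactly $j$ ones, obtained by filling cyclic diagonals one after another. Its row sums differ by at most one, as do its column sums. Let $H_0$ be $H$ with its first row deleted, so that $H_0\one=0$ and $H_0^TH_0=N\,\mathrm{Id}-\one\one^T$. For $\xi=(x,\lambda,\pi)$ and $\xi'=(x',z,\pi')$ define
\[
\mathcal B(\xi,\xi')=x\cdot Qx'+x_1\tau+x_1'\,\lambda\cdot c-\lambda\cdot Gz+\pi\cdot H_0x'+\pi'\cdot H_0x .
\]
Its coefficients lie in $\{0,\pm1\}$. The vectors
\[
\bar\xi=\big(\one,\bar\lambda,-\tfrac1NH_0(Q^T\one+\gamma e_1)\big),\qquad
\bar\xi'=\big(\one,\bar z,-\tfrac1NH_0(Q\one+\gamma e_1)\big)
\]
have entries in $[-4,4]$. By Step 1 and $j+\gamma=N^2\upsilon$, they satisfy
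\begin{equation}\label{equalize}
\mathcal B(\xi,\bar\xi')=N\upsilon\,\one\cdot x,\qquad \mathcal B(\bar\xi,\xi')=N\upsilon\,\one\cdot x'
\end{equation}
for all $\xi$ and $\xi'$.

\emph{Step 3: the game.}
Add one dummy coordinate to $\xi$, so that both $\xi$ and $\xi'$ lie in $\R^N\times\R^{5N}$. Divide the last $5N$ coordinates into $N$ groups of five. For $1\le i\le N$ and $\sigma\in\{\pm1\}^5$, let $\xi_{i\sigma}$ have first component $e_i$, have $8\sigma$ in the $i$-th group, and vanish elsewhere. Let $P$ be the matrix of values of $\mathcal B$ on pairs of these $r=32N$ vectors. Its entries are integers of modulus at most $41^2$.

If $\zeta_{i1},\dots,\zeta_{i5}$ is the $i$-th group of coordinates of $\bar\xi$, put
\[
a_{i\sigma}=\frac1{32N}\prod_{l=1}^5\Big(1+\frac{\sigma_l\zeta_{il}}8\Big).
\]
This is a probability vector with entries comparable to $1/r$, and $\sum a_{i\sigma}\xi_{i\sigma}=\bar\xi/N$. Define $b$ from $\bar\xi'$ in the same way. Then \eqref{equalize} gives $Pb=P^Ta=\upsilon\one$.
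\end{proof}

\begin{theorem}[Sharpness of the rate]\label{T:sharp}
Let $f=g=1$ on $X=[0,1]^m$ and $Y=[0,1]^n$, and let $\mathcal K\subset(1,\infty)$ be compact. There is $c>0$ such that for every $k=q/p\in\mathcal K$, some Lipschitz surplus $s$ satisfies
\[
\Delta(k)\ge kJ(k)\ge c\,[s]_\alpha\,\Lambda(q)^{-\alpha/d}>0\qquad\text{for all }\alpha\in(0,1].
\]
\end{theorem}

\begin{proof}
We begin by adding one strategy of large weight to the game. Let $N$ be an integer to be chosen, let $\gamma$ be the fractional part of $N\theta$, and put $\upsilon=(15+\gamma)/(5-\gamma)\in[3,4)$. Its denominator is at most $5q$. Applying Lemma \ref{L:game} to $\upsilon-3$ and adding $3$ to all entries gives $P,a,b$ of size $r\le C\Lambda(q)$ with $Pb=P^Ta=\upsilon\one$. With indices running from $0$ to $r$, set
\[
\hat P=20\begin{pmatrix}1&0\\0&P\end{pmatrix}+(\lfloor N\theta\rfloor-15)\one\one^T,\qquad
\hat a=\frac{(\upsilon,a)}{1+\upsilon},\qquad \hat b=\frac{(\upsilon,b)}{1+\upsilon}.
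\]
Then $\hat P\hat b=\hat P^T\hat a=N\theta\one$. The entries of $\hat P$ differ from $N\theta$ by at most an absolute constant. We can therefore fix $N$, depending only on $\mathcal K$, so that they lie in $[0,N]$.

Let $\sigma=1/(1+\upsilon)\in(1/5,1/4]$. Tile $[0,\sigma]\times[0,1]^{m-1}$ by boxes $R_1,\dots,R_r$ of volumes $\hat a_1,\dots,\hat a_r$ as follows: halve the set of indices, cut the box across its longest side in the corresponding proportion, and repeat. The proportions are bounded away from $0$ and $1$, so the aspect ratios stay bounded. Hence all sides of the $R_i$ are comparable to $r^{-1/m}$.

On $R_i$ put $\phi=1-\|x\|_i^m$, where $\|x\|_i$ is the gauge of $R_i$ about its centre. For $\sigma\le x_1\le1/2$, let $\phi$ increase from $0$ to $1$ as an affine function of $x_1$. Extend $\phi$ to $\T\times[0,1]^{m-1}$ by $\phi(x+e_1/2)=1-\phi(x)$. It has Lipschitz constant at most $Cr^{1/m}$.

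Let $i(x)=i$ on $R_i$ and $i(x)=0$ outside the boxes, and let $i'(x)=i(x+e_1/2)$. The label $i$ is locally constant on $\{\phi>0\}$, and $i'$ is locally constant on $\{\phi<1\}$. On each of the pieces used in its definition, $\phi$ is uniformly distributed in $[0,1]$. So under Lebesgue measure each label has law $\hat a$ and is independent of $\phi$.

Repeat the construction in $n$ dimensions with $\hat b$, obtaining a function $\psi_0$ and labels $j,j'$. Put $\psi=\psi_0^2$ and
\[
\Xi(x,y)=\begin{cases}\hat P_{i(x)j'(y)}&\text{if }\phi(x)>\psi(y),\\ \hat P_{i'(x)j(y)}&\text{if }\phi(x)<\psi(y).\end{cases}
\]
This is a pattern, and by independence both of its marginals equal $N\theta$. We have $\int\phi-\int\psi=\frac12-\frac13$. Since $\phi$ and $\psi$ take values in $[0,1]$, their Lipschitz bounds give $[\phi]_\alpha+[\psi]_\alpha\le Cr^{\alpha/d}$. Lemma \ref{L:pattern} completes the proof.
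\end{proof}

\section{Below the exponent one half}\label{S5}

\begin{theorem}[Sharpness of the exponent]\label{T:rough}
Let $f=g=1$ on $X=Y=[0,1]$. For every $\alpha<1/2$ and every real $k>1$, there is $s\in C^{0,\alpha}(X\times Y)$ with $\Delta(k)>0$.
\end{theorem}

By Lemma \ref{L:pattern}, what we need is a pattern whose marginals equal a prescribed real number. We obtain one by an iteration in the spirit of Nash \cite{Nash}. Adding fast oscillations to $\phi$ creates many small components of $\{\phi(x)\ne\phi(y)\}$. The values of the pattern on these components can be chosen freely, and we use them to reduce the error in the marginals.

Fix an integer $K\ge2$, and set $M=6K$ and $R=4M+3$. In this section, constants $C$ depend only on $K$. Let $Z:\R\to\R$ be the continuous map with slopes $\pm R$ and $Z(x+1)=Z(x)+1$ which, on $[0,1]$, starts at $0$, makes $M$ round trips $0\to2\to0$, and ends with $0\to2\to1$. Call a point a \emph{crossing} of a piecewise affine function if it is not a local extremum. Every non-integer has exactly $R$ preimages under $Z$, so $Z$ preserves Lebesgue measure. Every integer is the image of exactly $2M+1$ crossings.

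For an even integer $L_0$ to be chosen, put
\[
L_j=L_0R^j,\qquad \delta_j=K^{-j},\qquad \ell_j=\delta_j/L_j,\qquad Z_j(x)=\frac{\ell_j}K\,Z\Big(\frac{Kx}{\ell_j}\Big).
\]
Each $Z_j$ is a measure-preserving map of $\T$. Let $\phi_0:\T\to[0,1]$ be the zigzag $\phi_0(x)=\dist(L_0x,2\Z)$, and define
\[
\phi_{j+1}=\phi_j\circ Z_j .
\]
The function $\phi_j$ takes values in $\delta_j\Z$ at its \emph{nodes} $\ell_j\Z$, and is affine with slope $\pm L_j$ between them.

Let $\Cr_j(t)$ be the set of crossings at which $\phi_j=t$. Then $\Cr_{j+1}(t)$ consists of the crossings of $Z_j$ which are mapped into $\Cr_j(t)$. The map $Z_j:\Cr_{j+1}(t)\to\Cr_j(t)$ is thus exactly $(2M+1)$-to-one if $t\in\delta_{j+1}\Z$, and exactly $R$-to-one otherwise. In particular
\begin{equation}\label{count}
\#\Cr_j(t)\ge L_0(2M+1)^j\qquad\text{for }0<t<1 .
\end{equation}

We shall use the matrix rounding theorem \cite{Bacharach}: each entry of a real matrix can be replaced by its floor or its ceiling in such a way that every row sum and every column sum changes by less than one.

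\begin{lemma}[Reducing the error]\label{L:iteration}
There are $\beta,E_0>0$ and an even integer $L_0$ such that, for each $\eta\in[-E_0,E_0]$, there are patterns $\xi_j(x,y)=\xi_j(y,x)\in\{0,\pm1\}$ for $(\phi_j,\phi_j)$, $j\ge0$, with the following properties. Write $e_j(x)=\eta-\int\xi_j(x,y)\,dy$.
\begin{itemize}
\item[(a)] The error $e_j$ is continuous, affine between the nodes of $\phi_j$, and bounded in modulus by $E_j=E_0M^{-j}$.
\item[(b)] The sum of $e_j$ over $\Cr_j(t)$ is a locally constant function of $t\in(0,1)\setminus\delta_j\Z$.
\item[(c)] For $0<t<1$ and $x\in\Cr_j(t)$, the proportion of points $y\in\Cr_j(t)$ for which $(x,y)$ lies in the closure of $\{\xi_j\ne0\}$ is at most $\beta(1-2^{-j})$.
\item[(d)] $\xi_{j+1}(x,y)=\xi_j(Z_j(x),Z_j(y))$ if $|\phi_{j+1}(x)-\phi_{j+1}(y)|>2\delta_{j+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
We choose first $\beta<1$ small, then $E_0$ small compared to $\beta$, and finally $L_0\ge1/(\beta E_0)$. Start with $\xi_0=0$, and suppose $\xi_j$ has been constructed. Abbreviate $\phi=\phi_{j+1}$, $\delta=\delta_{j+1}$, $\ell=\ell_{j+1}$ and $\Cr=\Cr_{j+1}$. Our choices, together with \eqref{count} and $R\le3(2M+1)$, give
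\begin{equation}\label{scales}
\ell\le\beta E_j,\qquad \frac{E_j}{\ell\,\#\Cr(t)}\le3KE_02^{-j}\quad\text{for }0<t<1 .
\end{equation}
The pullback $\xi=\xi_j\circ(Z_j\times Z_j)$ is a symmetric pattern for $(\phi,\phi)$, with error $e=e_j\circ Z_j$. It satisfies (a)--(c) relative to $\phi$, with the old bounds $E_j$ and $\beta(1-2^{-j})$, because the fibres of $Z_j:\Cr(t)\to\Cr_j(t)$ all have the same size.

\emph{Step 1: the available corrections.}
For $r\in\{1,2\}$, call a local maximum $a$ of $\phi$ a \emph{peak of radius $r$} if $\phi$ is affine on both $[a-r\ell,a]$ and $[a,a+r\ell]$. Define \emph{valleys} similarly. Every local extremum has radius $1$ in this sense.

If a peak $a$ and a valley $b$ of radius $r$ satisfy $\phi(a)-\phi(b)=r\delta$, then the diamond
\[
D_{ab}=\{(x,y):|x-a|+|y-b|<r\ell\}
\]
is a connected component of $\{\phi(x)\ne\phi(y)\}$, on which $0<\phi(x)-\phi(y)\le2\delta$. Let $D_{ab}'$ be its reflection in the diagonal. The symmetric pattern $1_{D_{ab}}+1_{D'_{ab}}$ has marginal
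\[
2\ell\,(T_a^r+T_b^r),\qquad\text{where }T_a^r(x)=[r-|x-a|/\ell]_+ .
\]
We call the functions $T_a^r$ \emph{tents}. For $t\notin\delta\Z$, the sum of $T_a^r+T_b^r$ over $\Cr(t)$ is $2r$ if $\phi(b)<t<\phi(a)$, and zero otherwise. Subtracting multiples of $T_a^r+T_b^r$ from the error therefore preserves (b).

\emph{Step 2: real coefficients.}
The nodes of $\phi$ which are crossings fall into chains $x_0,\dots,x_{2M}$, each chain having a single image under $Z_j$. Along a chain, $e$ has a constant value $\epsilon$. Consecutive points of the chain are $2\ell$ apart, and the midpoints between them are extrema of radius $2$, of alternating type. For $1\le i\le M$, give the extremum between $x_{2i-2}$ and $x_{2i-1}$ the coefficient $(M+1-i)\kappa$, and the one between $x_{2i-1}$ and $x_{2i}$ the coefficient $i\kappa$, where
\[
\kappa=\frac{(2M+1)\epsilon}{2M(M+1)} .
\]
The peaks and the valleys of the chain receive the same total. Subtract the tents $T^2$ with these coefficients from $e$, for all chains, and call the result $e'$. It still satisfies (b), and
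\[
e'(x_{2i})=\frac{\epsilon}{2M+2},\qquad e'(x_{2i-1})=-\frac{\epsilon}{2M}.
\]
In particular $e'$ sums to zero over each chain.

Now let $t\in\delta\Z\cap[0,1)$, and let the level in (b) tend to either end of $(t,t+\delta)$. The crossings contribute nothing in the limit. We find that the sum of $e'$ over all valleys at height $t$ equals its sum over all peaks at height $t+\delta$. Give each local extremum $a$, regarded now as having radius $1$, the coefficient $e'(a)$, and subtract the corresponding tents $T_a^1$. The remainder $e''$ vanishes at the extrema and agrees with $e'$ at the other nodes. Hence
\begin{equation}\label{remainder}
|e''|\le E_j/(2M).
\end{equation}

\emph{Step 3: integer coefficients.}
Sort the tents of Step 2 into families, putting together the peaks at height $t+r\delta$ and the valleys at height $t$ which were used with radius $r$. Fix a family. Its coefficients $c_a,c_b$ are bounded by $CE_j$, and they have the same sum $\Sigma$ over its $N_1$ peaks as over its $N_2$ valleys. Let $t^*=t+r\delta/2$ and $N^*=\#\Cr(t^*)$. We claim that
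\[
N^*/R\le N_1,N_2\le N^* .
\]
For $r=2$ both numbers equal $MN^*/(2M+1)$. For $r=1$, each member of the family accounts for two points of $\Cr(t^*)$, which gives the upper bound. For the lower bound, $\phi_j$ maps $L_j=N^*/R$ intervals affinely onto $[t,t+\delta]$. At both ends of each of these intervals $Z_j$ turns back into it, and this produces a peak and a valley of the family.

The matrix
\[
\pi_{ab}=\frac1{2\ell}\Big(\frac{c_a}{N_2}+\frac{c_b}{N_1}-\frac{\Sigma}{N_1N_2}\Big)
\]
has row sums $c_a/(2\ell)$ and column sums $c_b/(2\ell)$. Its entries are bounded by $CE_j/(\ell N^*)$, which is at most $1$ by \eqref{scales} if $E_0$ is small.

Call $(a,b)$ \emph{occupied} if the constant value of $\xi$ on $D_{ab}$ is not zero. The point $(a+r\ell/2,b+r\ell/2)$ belongs both to $\Cr(t^*)\times\Cr(t^*)$ and to $\partial D_{ab}$. By (c) and symmetry, each row and each column thus contains at most $\beta N^*$ occupied pairs. Replace the occupied entries of $\pi$ by zero. Then apply the rounding theorem separately to the positive and negative parts of the resulting matrix.

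This yields a matrix $\tilde\pi$ with entries in $\{0,\pm1\}$ which vanishes at the occupied pairs. Its row and column sums differ from those of $\pi$ by at most $C\beta E_j/\ell+2$. Each of its rows and columns has at most $CE_j/\ell+2$ non-zero entries. By \eqref{scales}, the additive $2$ can be absorbed into $C$ in both bounds.

\emph{Step 4: the new pattern.}
Summing over all families, define
\[
\xi_{j+1}=\xi+\sum\tilde\pi_{ab}\,(1_{D_{ab}}+1_{D'_{ab}}).
\]
The diamonds used are distinct components on which $\xi$ vanishes. So $\xi_{j+1}$ is a symmetric pattern with values in $\{0,\pm1\}$, and (b) and (d) hold by Step 1. Each point lies in the supports of boundedly many tents. Therefore \eqref{remainder} and Step 3 give
\[
|e_{j+1}|\le\frac{E_j}{2M}+C\beta E_j\le\frac{E_j}M
\]
if $\beta$ is small. This proves (a).

Finally, fix $x\in\Cr(t)$. The line $\{x\}\times\T$ meets the closures of at most $CE_j/\ell$ of the new diamonds, and each closure contains at most two points $(x,y)$ with $\phi(y)=t$. By \eqref{scales}, the proportion in (c) grows by at most $CE_02^{-j}$. This is at most $\beta2^{-j-1}$ if $E_0$ is small compared to $\beta$, which proves (c).
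\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rough}]
Since $|Z(x)-x|\le2$, we have $|\phi_{j+1}-\phi_j|\le2\delta_{j+1}$. So $\phi_j$ converges uniformly to a function $\phi$, and
\[
|\phi(x)-\phi(x')|\le4K^{-j}+L_0R^j|x-x'|\qquad\text{for all }j .
\]
Choosing $j$ with $(KR)^{-j}$ comparable to $|x-x'|$ shows that $\phi$ is H\"older continuous with exponent
\[
\frac{\log K}{\log(KR)}=\frac{\log K}{\log(24K^2+3K)} .
\]
This tends to $1/2$ as $K\to\infty$, and we fix $K$ so that it exceeds $\alpha$. Like each $\phi_j$, the function $\phi$ satisfies $\phi(0)=0$ and $\phi(\ell_0)=1$, and is uniformly distributed in $[0,1]$. In particular its level sets have measure zero.

By Dirichlet's approximation theorem there are arbitrarily large $N$ such that $N\theta=p+\eta$ with $p\in\Z$ and $|\eta|\le E_0$. Choose one for which $1\le p\le N-1$, and apply Lemma \ref{L:iteration} with this $\eta$.

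Suppose $\phi(x)\ne\phi(y)$. On some disc centred at $(x,y)$ we have $|\phi_j(x')-\phi_j(y')|>2\delta_j$ for all large $j$, so $\xi_j$ is constant on that disc. For large $j$ the disc also contains $(Z_j(x),Z_j(y))$. By (d), the constant is eventually independent of $j$. Thus $\xi_j$ converges on $\{\phi(x)\ne\phi(y)\}$ to a symmetric pattern $\xi$ with values in $\{0,\pm1\}$. By (a) and dominated convergence, $\int\xi(x,y)\,dy=\eta$ for every $x$. Lemma \ref{L:pattern}, applied with $\psi=\phi$ and $\Xi=p+\xi$, provides the required surplus.
\end{proof}

\section{Questions for future work}\label{S6}

The most immediate question is what happens at $\alpha=1/2$. There the quantity $N\rho^2$ in Lemma \ref{L:independence} stays bounded but need not tend to zero, while the iteration of Section \ref{S5} loses a constant factor at each step. Also, the two pairs of potentials constructed in Section \ref{S5} assign the same price to capacity. Can $I^*$ have a corner at an irrational $k$ for some continuous surplus?

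Each rational number is a corner for some Lipschitz surplus, but our examples depend on the number. Is there a single Lipschitz surplus for which the price of capacity jumps at every rational $k>1$?

Finally, the rationality in Theorem \ref{T:main} comes from a game with two players. For transport with three or more marginals, the analogue of \eqref{game} is a polynomial system, and we do not know whether the exceptional capacities remain confined to a countable set.

\end{document}
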